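# Convergent algorithms for variational inequalities with equilibrium and fixed point constraints and a nonmonotone upper operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider variational inequalities over the common solutions of a pseudomonotone equilibrium problem and a demicontractive fixed point problem in a compact convex body $C\subset\mathbb R^n$. We drop all monotonicity assumptions on the upper operator $G$. We ask when one deterministic algorithm, which sees the constraints through an oracle, can converge to a solution for all such constraints. Combining hyperplane cuts with simplicial pivoting, we give an algorithm that does so for a residual set of continuous operators, without any error bound. Smooth operators behave differently. For $n\ge3$ and $G$ of class $C^1$, a convergent algorithm exists if and only if $G$ is strictly pseudomonotone on every segment in $C$ that contains no solution of the variational inequality of $G$ over $C$. Otherwise every algorithm fails on some $C^\infty$ convex lower problem. This criterion is not necessary for Lipschitz operators, and for $n\le2$ every continuous operator admits a convergent algorithm.

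## 1. Introduction

Let $C\subset\mathbb R^n$ be a compact convex set with nonempty interior and let $G:C\to\mathbb R^n$ be continuous. For a nonempty compact convex set $K\subset C$, write
$$\operatorname{Sol}(G,K)=\{x\in K:\langle G(x),y-x\rangle\ge0\ \ \forall y\in K\}.$$
Given a bifunction $f$ and a mapping $T:C\to C$, let $S_f=\{u\in C:f(u,y)\ge0\ \forall y\in C\}$. Problem VIEFP$(C,f,T,G)$ is
$$\text{Find } x^*\in\operatorname{Sol}(G,S),\quad\text{where } S=S_f\cap\operatorname{Fix}(T).\tag{1}$$

Dinh (2015) solved (1) when $f$ is pseudomonotone with respect to $S_f$, $T$ is demicontractive, and $G$ is Lipschitz and strongly monotone. His method combines the viscosity step of Maingé (2008) with the cuts of Solodov and Svaiter (1999) and Dinh and Muu (2015). It converges for every admissible pair $(f,T)$, however degenerate, although $S$ is not known explicitly.

Problem (1) has a solution for every continuous $G$. It is therefore natural to ask *for which operators $G$, monotone or not, any algorithm can have the same property*.

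Without strong monotonicity, the available conclusions are weaker. For convex minimization at both levels, Cabot (2005), Solodov (2007) and Latafat, Themelis, Villa, and Patrinos (2023) show that the distance to the solution set tends to zero. Convergence to a point is usually obtained from a growth condition on the lower problem, going back to Attouch and Czarnecki (2010). Under such a condition, Boţ, Chenchene, Csetnek, and Hulett (2027) prove convergence of weighted averages when both levels are monotone. Nonconvex simple bilevel optimization is studied by Merchav and Sabach (2026).

On the negative side, Zhang, Chen, Xu, and Zhang (2024) show that no fixed budget lets a zero-respecting method approximate the optimal value of every convex simple bilevel problem. Neumann (2015) studies the non-computability of fixed points and of rates. Neither result excludes convergence in the limit.

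Call $G$ *solvable* if some deterministic oracle algorithm converges to a solution of (1) for all admissible $(f,T)$ (Definition 2.1). We prove the following results, which to our knowledge are new.

1. For every continuous $G$, the cluster points of Algorithm 1 below form a connected set of solutions. For a residual set of continuous $G$, the whole sequence converges for all admissible $(f,T)$ (Theorems 3.1 and 3.2).
2. For $n\ge3$, a $C^1$ operator is solvable if and only if it is strictly pseudomonotone on every segment that misses $\operatorname{Sol}(G,C)$ (Theorem 4.1). In that case a variant of Algorithm 1 converges.
3. Both restrictions in the second result are needed. The criterion is not necessary for Lipschitz operators (Example 4.1), and for $n\le2$ all continuous operators are solvable (Proposition 4.1).

Thus smoothness can be an obstruction. For $n\ge3$ there is an open set of continuous operators whose typical member is solvable, while none of its smooth members is (Corollary 4.1).

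The pivoting scheme is that of Eaves (1972), applied here to a feasible set that is discovered along the way. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin (1983). Smooth convex counterexamples built from nested convex sets appear, for particular methods, in Bolte and Pauwels (2022).

Section 2 fixes the oracle model and describes the cuts. Section 3 presents the algorithms and their convergence, and Section 4 treats smooth operators. Section 5 specializes the results to simple bilevel optimization.

## 2. Preliminaries

We write $P_K$ for the Euclidean projection onto $K$. The set $\operatorname{Sol}(G,K)$ is nonempty and compact, and it is the fixed point set of $x\mapsto P_K(x-G(x))$ (Facchinei & Pang, 2003). We put
$$Z=\operatorname{Sol}(G,C).$$
This set contains all zeros of $G$, and a point of $\operatorname{int}C$ lies in $Z$ only if it is a zero.

A *continuum* is a nonempty compact connected set. A compact set is totally disconnected if every continuum in it is a point.

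Fix a bounded open convex set $\Omega\supset C$ and $\mu\in[0,1)$. A pair $(f,T)$ is *admissible* if $S\neq\emptyset$ and the following hold.

(A1) $f:C\times\Omega\to\mathbb R$ is continuous, and $f(x,x)=0$ on $C$.

(A2) $f(x,\cdot)$ is convex on $\Omega$ for each $x\in C$.

(A3) $f(y,u)\le0$ for all $y\in C$ and $u\in S_f$.

(A4) $T$ has a closed graph, and $\|T(x)-u\|^2\le\|x-u\|^2+\mu\|x-T(x)\|^2$ for all $x\in C$ and $u\in\operatorname{Fix}(T)$.

These are the lower-level hypotheses of Dinh (2015), with continuity taken jointly. Since $C$ is compact, $T$ is continuous. For $z\in C$, the subdifferential $\partial_2f(z,z)$ of $f(z,\cdot)$ at $z$ is nonempty. By (A1) and (A2), it is uniformly bounded and has a closed graph in $z$.

**Definition 2.1** An *oracle call* at $z\in C$ returns $T(z)$ and the whole function $f(z,\cdot)$. An *algorithm* names, at each step $k\geq 0$, an output $x^k$ and a point $z^k\in C$ for the next call. Both are arbitrary functions of the previous answers, and they may depend in any way on $C$, $G$ and $\mu$. The operator $G$ is *solvable* if there is an algorithm whose outputs converge to a point of $\operatorname{Sol}(G,S)$ for every admissible pair.

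A method that makes finitely many calls per iteration fits this definition if it repeats its last output between iterations.

**Lemma 2.1** The following standard facts hold.

1. If nonempty compact convex sets $K_k$ decrease to $K$ and $a^k\to a$, then $P_{K_k}(a^k)\to P_K(a)$.
2. (Ostrowski, 1966) The cluster points of a bounded sequence with $\|x^{k+1}-x^k\|\to0$ form a continuum.
3. (Nadler, 1992) Every sequence of continua in a compact metric space has a subsequence converging to a continuum in the Hausdorff metric.

Fix a continuous surjection $\pi:[0,1]\to C$. For a nonempty compact set $F\subset C$, put $\operatorname{first}(F)=\pi(\min\pi^{-1}(F))$. The next device is familiar in computable analysis (cf. Brattka, de Brecht, & Pauly, 2012).

**Lemma 2.2** If $F_k\subset C$ are decreasing nonempty compact sets, then $\operatorname{first}(F_k)$ converges to a point of $\bigcap_kF_k$.

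*Proof* The numbers $\min\pi^{-1}(F_k)$ are nondecreasing, so they converge. Their limit lies in every closed set $\pi^{-1}(F_k)$. □

We now recall the linesearch of Dinh (2015). Fix $\rho>0$, $\eta\in(0,1)$ and a strongly convex $C^1$ function $h$ on $\Omega$. Put $d(x,y)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$ and
$$y(x)=\operatorname{argmin}\{f(x,y)+\tfrac1\rho d(x,y):y\in C\}.$$
The minimizer is unique, and so it depends continuously on $x$. If $y(x)=x$, then $x\in S_f$ by the auxiliary problem principle, and we set $H_f(x)=\mathbb R^n$.

Otherwise, for $m=1,2,\dots$, take $z=x+\eta^m(y(x)-x)$ and some $w\in\partial_2f(z,z)$, until
$$\langle w,x-y(x)\rangle\ge\tfrac1\rho d(x,y(x)).\tag{2}$$
Then set $H_f(x)=\{u:\langle w,u-z\rangle\le0\}$. The *cut at $x$* is
$$H(x)=H_f(x)\cap\{u:\|T(x)-u\|^2\le\|x-u\|^2+\mu\|x-T(x)\|^2\}.$$
It is an intersection of at most two half-spaces.

**Lemma 2.3** Let $(f,T)$ be admissible. The linesearch is finite, and $S\subset H(x)$ for all $x\in C$. If $x^k\in C$, $x^k\to\bar x$ and $\bar x\in H(x^k)$ for all $k$, then $\bar x\in S$.

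*Proof* Let $\bar x\in C$ and suppose $\bar y=y(\bar x)\ne\bar x$. Then $f(\bar x,\bar y)+d(\bar x,\bar y)/\rho<0$. Every $w\in\partial_2f(\bar x,\bar x)$ therefore satisfies
$$\langle w,\bar x-\bar y\rangle\ge-f(\bar x,\bar y)>\tfrac1\rho d(\bar x,\bar y).$$
By boundedness and closedness of the subdifferential, (2) holds for all $x,z\in C$ near $\bar x$ and all $w\in\partial_2f(z,z)$. Hence there is $\bar m$ such that the linesearch stops with $m\le\bar m$ at every $x$ near $\bar x$. In particular, it is finite.

For $u\in S_f$, we have $\langle w,u-z\rangle\le f(z,u)\le0$ by (A3). With (A4), this gives $S\subset H(x)$.

Now let $x^k\to\bar x$ with $\bar x\in H(x^k)$, and let $z^k,w^k$ be produced by the linesearch at $x^k$. If $y(\bar x)\ne\bar x$, then for large $k$,
$$0\ge\langle w^k,\bar x-z^k\rangle\ge-\|w^k\|\,\|\bar x-x^k\|+\tfrac{\eta^{\bar m}}\rho d(x^k,y(x^k)).$$
The right side has a positive limit, which is impossible. So $\bar x\in S_f$. The second constraint in $H(x^k)$ gives, in the limit, $\|T(\bar x)-\bar x\|^2\le\mu\|T(\bar x)-\bar x\|^2$. Thus $T(\bar x)=\bar x$. □

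Taking constant sequences shows that $S=C\cap\bigcap_{x\in C}H(x)$. Hence $S$ is compact and convex.

## 3. A cutting and pivoting algorithm for VIEFP$(C,f,T,G)$

Let $\Delta\supset C$ be an $n$-simplex with barycentric coordinates $b_0,\dots,b_n$. Following Eaves (1972), fix a locally finite triangulation of $\Delta\times[0,\infty)$ with two properties:

- $\Delta\times\{0\}$ is a single face.
- For each $\varepsilon>0$, only finitely many simplices have a projection onto $\Delta$ of diameter greater than $\varepsilon$.

For example, place the $j$th barycentric subdivision of $\Delta$ at height $j$ and triangulate the prisms between consecutive heights.

Vertices will receive permanent labels in $\{0,\dots,n\}$. A *door* is an $n$-dimensional face whose vertices carry all the labels.

**Algorithm 1.**

**Initialization.** Take a compact convex set $S_0$ with $S\subset S_0\subset C$, by default $S_0=C$. Give the vertex of $\Delta\times\{0\}$ at which $b_i=1$ the label $i$. Let $D_0=\Delta\times\{0\}$, and let $\tau_0$ be the $(n+1)$-simplex containing it.

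**Iteration $k$** ($k=0,1,2,\dots$). A door $D_k$ of an $(n+1)$-simplex $\tau_k$ is given.

**Step 1.** Let $(p^k,t_k)$ be the vertex of $\tau_k$ outside $D_k$. Output $x^k=P_C(p^k)$.

**Step 2.** (Cut) Set $S_{k+1}=S_k\cap H(x^k)$.

**Step 3.** (Label) If $(p^k,t_k)$ has no label yet, compute $q^k=P_{S_{k+1}}(x^k-G(x^k))$. Give the vertex the least label $i$ such that
$$b_i(p^k)>0\quad\text{and}\quad b_i(q^k)\le b_i(p^k).\tag{3}$$

**Step 4.** (Pivot) Delete from $\tau_k$ the other vertex with the same label, obtaining a door $D_{k+1}$. Let $\tau_{k+1}$ be the other $(n+1)$-simplex containing $D_{k+1}$.

**Remark 3.1**

1. An iteration needs one linesearch, one value of $T$ and at most one value of $G$. All cuts are stored, and we claim no rate of convergence.
2. A viscosity step cannot play the role of the pivot. Let $C$ be the unit disc, $J$ the rotation by a right angle, and $\|G(x)-(Jx-x)\|\le1/4$ on $C$. For $f=0$ and $T=\mathrm{Id}$, Dinh's iteration is $x^{k+1}=P_C(x^k-\lambda_kG(x^k))$. On the annulus $1/2\le\|x\|\le1$, we have $\langle G(x),x\rangle<0$ and $\langle G(x),Jx\rangle>0$. So this annulus traps the iterates and contains no solution.

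**Lemma 3.1** Algorithm 1 is well defined and visits no $(n+1)$-simplex twice.

*Proof* We have $S_k\supset S\ne\emptyset$. An index satisfying (3) exists, since otherwise the barycentric coordinates of $q^k\in\Delta$ would sum to more than one.

A vertex with $b_i=0$ never has the label $i$. Hence $D_0$ is the only door in the boundary of $\Delta\times[0,\infty)$. Extend the labels assigned so far to all vertices, respecting this rule. Each $(n+1)$-simplex then has zero or two doors.

Form the graph whose nodes are the doors and whose edges are the simplices with two doors. The node $D_0$ has degree one, and all other nodes have degree two. The walk from $D_0$ therefore neither stops nor repeats an edge. □

**Theorem 3.1** Let $G$ be continuous and $(f,T)$ admissible. The cluster points of the sequence $\{x^k\}$ generated by Algorithm 1 form a continuum contained in $\operatorname{Sol}(G,S)$. In particular, $\{x^k\}$ converges to a solution of (1) whenever $\operatorname{Sol}(G,S)$ is totally disconnected.

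*Proof* By Lemma 3.1, the diameters of the projections of $\tau_k$ tend to zero. Both $(p^k,t_k)$ and $(p^{k+1},t_{k+1})$ are vertices of $\tau_{k+1}$, so $\|p^{k+1}-p^k\|\to0$. By Lemma 2.1(2), the cluster points of $\{p^k\}$ form a continuum.

Let $p^{k_l}\to\bar p$. Put
$$S_\infty=\bigcap_kS_k,\qquad\bar x=P_C(\bar p),\qquad\bar q=P_{S_\infty}(\bar x-G(\bar x)).$$
Fix $i$. The door $D_{k_l}$ has a vertex with label $i$, and the projection of this vertex tends to $\bar p$. The iteration at which it was labelled tends to infinity with $l$. Indeed, only finitely many vertices are labelled by any given time, and each belongs to finitely many simplices.

Passing to the limit in (3) with Lemma 2.1(1), we get $b_i(\bar q)\le b_i(\bar p)$. This holds for all $i$, so $\bar q=\bar p$. Consequently $\bar p=\bar x\in\operatorname{Sol}(G,S_\infty)$.

In particular, $\bar x\in H(x^{k_l})$ for all $l$, and $x^{k_l}\to\bar x$. Lemma 2.3 gives $\bar x\in S$. Since $S\subset S_\infty$, we obtain $\bar x\in\operatorname{Sol}(G,S)$.

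Finally, all cluster points of $\{p^k\}$ lie in $C$. So $x^k-p^k\to0$, and the two sequences have the same cluster points. □

Adding the inequalities that define two solutions shows that
$$\langle G(x)-G(y),x-y\rangle\le0\quad\forall x,y\in K\tag{4}$$
for every subset $K$ of a solution set. Condition (4) does not involve $S$. This allows us to treat all constraints at once.

Let $\mathcal X$ be the Banach space of continuous maps $C\to\mathbb R^n$ with the uniform norm. Let $\mathcal X_\nabla$ be the closure in $\mathcal X$ of the gradients of polynomials.

**Lemma 3.2** The operators $G$ that satisfy (4) on no continuum $K\subset C$ with more than one point form a dense $G_\delta$ subset of $\mathcal X$. The same is true in $\mathcal X_\nabla$.

*Proof* For $\delta>0$, let $\mathcal B_\delta$ be the set of operators satisfying (4) on some continuum of diameter at least $\delta$. It is closed by Lemma 2.1(3). By Baire's theorem, it suffices to show that it has empty interior.

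Let $G_0$ be a polynomial map, let $L$ be its Lipschitz constant on $C$, and let $\varepsilon>0$. Put $M=L+1$ and $\ell=\varepsilon/(M\sqrt n)$. For $0<\omega<\ell$, let $\sigma_\omega$ be the continuous $\ell$-periodic function that equals $Mt$ on $[0,\ell-\omega]$ and is affine on $[\ell-\omega,\ell]$. Set
$$\xi_\omega(x)=(\sigma_\omega(x_1),\dots,\sigma_\omega(x_n)).$$
Then $\xi_\omega\in\mathcal X_\nabla$ and $\|\xi_\omega\|\le\varepsilon$. We claim that $G_0+\xi_\omega\notin\mathcal B_\delta$ for small $\omega$. This proves the lemma in both spaces.

Suppose not. Take $\omega\to0$ along a sequence, with corresponding continua $K_\omega$. Along a subsequence, the graphs of $\xi_\omega$ over $K_\omega$ converge to a continuum $\widehat K\subset C\times[0,M\ell]^n$. Its projection onto $C$ has diameter at least $\delta$. By (4),
$$\langle\xi-\xi',x-x'\rangle\le L\|x-x'\|^2\quad\forall(x,\xi),(x',\xi')\in\widehat K.\tag{5}$$

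For $(x,\xi)\in\widehat K$, each pair $(x_i,\xi_i)$ lies on one of the closed segments
$$\{(t,M(t-j\ell)):j\ell\le t\le(j+1)\ell\},\qquad\{j\ell\}\times[0,M\ell]\qquad(j\in\mathbb Z).$$
Thus $\widehat K$ is covered by finitely many products of $n$ such segments. For two points in the same product,
$$(\xi_i-\xi_i')(x_i-x_i')=M(x_i-x_i')^2\quad\text{for every }i,$$
where both sides vanish on a vertical segment. Since $M>L$, (5) forces $x=x'$.

The projection of $\widehat K$ onto $C$ is therefore finite. It is also connected, so it is a point. This contradicts the bound on its diameter. □

For $n=1$, this is the classical fact that a typical continuous function is nowhere monotone. Lemma 3.2 and Theorem 3.1 give our first main result.

**Theorem 3.2** There is a dense $G_\delta$ set $\mathcal R\subset\mathcal X$ with the following property. For every $G\in\mathcal R$, the set $\operatorname{Sol}(G,K)$ is totally disconnected for all nonempty compact convex $K\subset C$, and Algorithm 1 converges to a solution of (1) for all admissible $(f,T)$. The same holds with $\mathcal X_\nabla$ in place of $\mathcal X$.

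Continua of solutions inside $Z$ can be handled by a preliminary phase, which uses full knowledge of $G$.

**Algorithm 2.**

**Initialization.** Set $S_0=C$.

**Iteration $k$.** If $S_k\cap Z\ne\emptyset$, output $x^k=\operatorname{first}(S_k\cap Z)$ and set $S_{k+1}=S_k\cap H(x^k)$. Otherwise, run Algorithm 1 from now on, with initial set $S_k$.

**Theorem 3.3** Let $G$ be continuous. Suppose that $\operatorname{Sol}(G,K)$ is totally disconnected for every nonempty compact convex set $K\subset C\setminus Z$. Then Algorithm 2 converges to a solution of (1) for all admissible $(f,T)$.

*Proof* If the algorithm switches to Algorithm 1, then $S\cap Z=\emptyset$, and Theorem 3.1 applies. Otherwise, Lemma 2.2 shows that $x^k$ converges to some $\bar x\in Z\cap\bigcap_kS_k$. By Lemma 2.3, $\bar x\in S\cap Z\subset\operatorname{Sol}(G,S)$. □

## 4. Smooth operators

An operator is called $C^1$ if it is continuously differentiable on an open set containing $C$. The criterion for solvability is the following strict pseudomonotonicity away from $Z$.

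**(P)** If $x,y\in C$, $x\ne y$ and $[x,y]\cap Z=\emptyset$, then
$$\langle G(x),y-x\rangle\ge0\ \Longrightarrow\ \langle G(y),y-x\rangle>0.$$

To prove that (P) is necessary, we build a lower problem while the algorithm runs. The first lemma lets us shrink its solution set without changing earlier answers.

Let $\mathcal F$ be the class of bounded convex $C^\infty$ functions $\phi:\Omega\to[0,\infty)$ such that, for every $m\ge1$ and $\alpha\in(0,1)$, there is a constant $\kappa$ with
$$\|D^m\phi\|\le\kappa\,\phi^\alpha\quad\text{on }\Omega.\tag{6}$$
All derivatives of such a function vanish on its zero set. We write $\|\phi\|_m=\max_{0\le l\le m}\sup_\Omega\|D^l\phi\|$.

**Lemma 4.1**

1. Every nonempty compact convex set $K\subset C$ is the zero set of a function in $\mathcal F$.
2. Let $\phi\in\mathcal F$ have zero set $K\subset C$. Let $K'\subset K$ be nonempty, compact and convex, let $Q\subset\Omega\setminus K$ be finite, and let $m\ge0$, $\varepsilon>0$. Then there is $\phi'\in\mathcal F$ with zero set $K'$ such that $\phi'\ge\phi$, $\phi'=\phi$ near $Q$, and $\|\phi'-\phi\|_m\le\varepsilon$.

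*Proof* (1) Let $\vartheta(t)=te^{-1/t}$ for $t>0$ and $\vartheta(t)=0$ otherwise. This function is $C^\infty$, and it is convex because $\vartheta''(t)=t^{-3}e^{-1/t}$ for $t>0$. It satisfies the estimates (6) on bounded intervals. Put
$$\psi(x)=\int\vartheta\Big(\langle u,x\rangle-\max_{y\in K}\langle u,y\rangle\Big)\,du,$$
where $du$ is the uniform probability measure on the unit sphere. Then $\psi$ is smooth and convex, with zero set $K$. Jensen's inequality gives (6).

(2) Let $\chi$ be the convolution of $(1+|t|)/2$ with a smooth even probability density supported in $[-1/3,1/3]$. For $a,b\ge0$, define a regularized maximum by
$$N(a,b)=(a+b)\,\chi\Big(\frac{a-b}{a+b}\Big),\qquad N(0,0)=0.$$
This function is convex, positively homogeneous and smooth away from the origin. It satisfies $\max(a,b)\le N\le a+b$. Moreover, $N=a$ if $a\ge2b$, and $N=b$ if $b\ge2a$. By convexity, it is therefore nondecreasing in each variable.

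Take $\psi\in\mathcal F$ with zero set $K'$, and let $\phi_t=N(\phi,t\psi)$ for $0<t\le1$. Then $\phi_t$ is convex, $\phi\le\phi_t\le\phi+t\psi$, and its zero set is $K'$.

Fix $l\ge1$ and $\alpha\in(0,1)$, and put $\beta=1-(1-\alpha)/l$. Outside $K'$, the chain rule expresses $D^l\phi_t$ as a finite sum. Each term is a derivative of $N$ of some order $r\in\{1,\dots,l\}$, multiplied by $r$ derivatives of $\phi$ or $t\psi$. The first factor is $O(\phi_t^{1-r})$ by homogeneity, and each other factor is $O(\phi_t^\beta)$ by (6). Since $1-r+r\beta\ge\alpha$,
$$\|D^l\phi_t\|\le\kappa\,\phi_t^\alpha\quad\text{outside }K',\tag{7}$$
with $\kappa$ independent of $t$.

At each point of $K'$, the function $\phi+\psi$ vanishes to infinite order. By (7), every derivative of $\phi_t$ tends to zero there faster than any power of the distance. Induction on the order shows that $\phi_t$ is $C^\infty$, with all derivatives zero on $K'$. Hence $\phi_t\in\mathcal F$.

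On the open set $\{\phi>2t\psi\}$ we have $\phi_t=\phi$, and this set contains $Q$ for small $t$. Elsewhere $\phi\le\phi_t\le3t\sup\psi$. So (6) and (7) give $\|\phi_t-\phi\|_m=O(t^{1/2})$. Take $\phi'=\phi_t$ with $t$ small. □

**Definition 4.1** A *switching family* for $G$ consists of nonempty compact convex sets $\Sigma_j(c)\subset C$, indexed by $j=0,1,\dots$ and by $c$ in a nondegenerate compact interval $J_0$, with the following properties.

(S1) $\Sigma_{j+1}(c)\subset\Sigma_j(c)$, and each map $c\mapsto\Sigma_j(c)$ is Hausdorff continuous.

(S2) There is a possibly empty set $B$, contained in every $\Sigma_j(c)$, such that the sets $\Sigma_0(c)\setminus B$ are pairwise disjoint.

(S3) There are open sets $U_0,U_1$ with disjoint closures such that $\operatorname{Sol}(G,\Sigma_j(c))\subset U_{j\bmod2}$ for all $j$ and $c$.

**Lemma 4.2** Suppose that $G$ has a switching family. Consider any deterministic algorithm that receives the value and all derivatives of an unknown function $\phi$ at the points it chooses in $C$. There is a convex $C^\infty$ function $\phi$ on $\Omega$, with $\|D^2\phi\|\le1$, for which the outputs do not converge to a point of $\operatorname{Sol}(G,\operatorname{argmin}_C\phi)$.

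*Proof* We construct integers $j_k$, nested nondegenerate compact intervals $J_k$, and functions $\phi_k\in\mathcal F$ with zero sets
$$K_k=\operatorname{conv}\bigcup_{c\in J_k}\Sigma_{j_k}(c).$$
These sets are compact by (S1). Start with $j_0=0$ and a function $\phi_0$ from Lemma 4.1(1), scaled so that $\|\phi_0\|_2\le1/2$.

At step $k$, the algorithm names $x^k$ and $z^k$. We respond as follows.

*Switching.* Put $j_{k+1}=j_k+1$ if $x^k\in U_{j_k\bmod2}$, and $j_{k+1}=j_k$ otherwise.

*Hiding.* Choose $J_{k+1}\subset J_k$ of at most half the length, so that $z^k\notin K_{k+1}$ unless $z^k\in B$. This is possible. If $z^k\notin B$, then (S2) gives $c\in J_k$ with $z^k\notin\Sigma_0(c)$. Some convex neighbourhood of $\Sigma_0(c)$ omits $z^k$, so by (S1) a short interval containing $c$ will do.

*Answering.* We have $K_{k+1}\subset K_k$, and the earlier query points outside $B$ lie outside $K_k$. By Lemma 4.1(2), choose $\phi_{k+1}\ge\phi_k$ with zero set $K_{k+1}$, equal to $\phi_k$ near those points, and with $\|\phi_{k+1}-\phi_k\|_{k+2}\le2^{-k-2}$. Return the value and derivatives of $\phi_{k+1}$ at $z^k$.

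The functions $\phi_k$ converge with all derivatives to a convex function $\phi$ with $\|\phi\|_2\le1$. Since they increase,
$$\operatorname{argmin}_C\phi=\{\phi=0\}=\bigcap_kK_k\neq\emptyset.$$
Every answer is correct for $\phi$. At points outside $B$, the answers were preserved at all later steps. At points of $B$, all values and derivatives are zero. So $\{x^k\}$ is the output of the algorithm on $\phi$. There are two cases.

**Case 1.** $j_k\to\infty$. The outputs visit both $U_0$ and $U_1$ infinitely often, and so they diverge.

**Case 2.** $j_k=j$ for all large $k$. Let $\bigcap_kJ_k=\{c\}$. By (S1), $\operatorname{argmin}_C\phi=\Sigma_j(c)$. All solutions lie in the open set $U_{j\bmod2}$, while the outputs eventually stay outside it. □

We next construct switching families in two situations. The first is a point at which $G$ is normal to a strictly convex arc and points to its inner side.

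**Lemma 4.3** Let $n\ge3$ and let $G$ be $C^1$. Suppose that there are $\bar x\in\operatorname{int}C$ and a unit vector $e$ with
$$G(\bar x)\ne0,\qquad\langle G(\bar x),e\rangle=0,\qquad\langle G'(\bar x)e,e\rangle<0.\tag{8}$$
Then $G$ has a switching family.

*Proof* Take orthonormal vectors $e_1=e$, $e_2=G(\bar x)/\|G(\bar x)\|$ and $e_3$. Write $(s,v,c)$ for the point $\bar x+se_1+ve_2+ce_3$. Put $G_i=\langle G,e_i\rangle$ and $p=-G_1/G_2$.

By (8), $p=0$ and $\partial_sp>0$ at the origin. Hence there are $a,\Lambda>0$ such that the cube $|s|,|v|,|c|\le a$ lies in $C$, $\Lambda a\le1/2$, and on this cube
$$G_2>0,\qquad|p|\le\tfrac14,\qquad|\partial_vp|\le\Lambda,\qquad\partial_sp+p\,\partial_vp>0.$$

For $c\in J_0=[0,a]$, let $\Gamma_j(\cdot,c)$ solve
$$\Gamma'(s)=p(s,\Gamma(s),c),\qquad\Gamma(0)=-2^{-j-2}a.$$
The solution exists on $[-a,a]$, satisfies $|\Gamma_j|\le a/2$, and depends continuously on $c$. It is convex, because $\Gamma''=\partial_sp+p\,\partial_vp$. Define
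$$\theta_j=(-1)^j2^{-j-5},\qquad u_j(s,c)=\Gamma_j(s,c)+\theta_js,$$
$$\Sigma_j(c)=\{(s,v,c):|s|\le a,\ u_j(s,c)\le v\le a\}.$$
These sets are compact and convex. Gronwall's inequality gives
$$\Gamma_{j+1}-\Gamma_j\ge e^{-\Lambda a}2^{-j-3}a>2^{-j-4}a>(|\theta_j|+|\theta_{j+1}|)a.$$
So $u_{j+1}\ge u_j$, and (S1) holds. Different values of $c$ give disjoint planes, so (S2) holds with $B=\emptyset$.

Since $G_2>0$, every point of $\operatorname{Sol}(G,\Sigma_j(c))$ lies on the graph $v=u_j(s,c)$. On this graph,
$$\langle G,e_1+\partial_su_j\,e_2\rangle=G_2\big[\theta_j+p(s,\Gamma_j,c)-p(s,\Gamma_j+\theta_js,c)\big].$$
The last two terms in the bracket differ by at most $\Lambda a|\theta_j|\le|\theta_j|/2$. Thus the expression has the sign of $\theta_j$.

Moving along the graph now shows that a solution must have $s=-a$ when $j$ is even and $s=a$ when $j$ is odd. This proves (S3). □

**Lemma 4.4** Let $n\ge3$ and let $G$ be Lipschitz on $C$. Suppose that $C\setminus Z$ contains a nondegenerate segment to which $G$ is orthogonal at each of its points. Then $G$ has a switching family.

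*Proof* Let $\bar x$ lie on the segment. Let $L$ be a Lipschitz constant of $G$, and put $R=\operatorname{diam}C$.

Since $\bar x\notin Z$, the set $\{a\in C:\langle G(\bar x),\bar x-a\rangle>0\}$ has nonempty interior. As $n\ge3$, it contains a segment $\{a(c):c\in[0,1]\}$, affinely parametrized, that is not coplanar with the given one. Choose $\gamma>0$ and an open ball $W$ centred at $\bar x$ such that
$$\langle G(x),y-a(c)\rangle\ge\gamma\quad\forall x,y\in W\cap C,\ c\in[0,1].$$

Take a nondegenerate piece $B=[y^0,y^1]\subset W$ of the given segment, of length $\ell$ with $LR\ell<\gamma$. Fix $\theta\in(0,1)$ with $\theta R<\min\{\ell/3,\operatorname{dist}(B,\partial W)\}$. Define
$$r_{-1}(c)=a(c),\qquad r_j(c)=(1-\theta)y^{j\bmod2}+\theta r_{j-1}(c),$$
$$\Sigma_j(c)=\operatorname{conv}(B\cup\{r_j(c)\}).$$
Property (S1) is immediate. Property (S2) holds because different values of $c$ give different planes through $B$.

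Write $r=r_j(c)=(1-\varepsilon)\tilde y+\varepsilon a(c)$, where $\varepsilon=\theta^{j+1}$ and $\tilde y\in B$. Every $x\in\Sigma_j(c)$ is within $\varepsilon R$ of $B$, and so lies in $W$. Since $G$ is orthogonal to $B$ on $B$, for all $y\in B$ we have
$$\langle G(x),y-r\rangle=\langle G(x),y-\tilde y\rangle+\varepsilon\langle G(x),\tilde y-a(c)\rangle\ge\varepsilon(\gamma-LR\ell)>0.$$
If $x\ne r$, then $x-r$ is a positive multiple of some $y-r$ with $y\in B$. Hence $x$ is not a solution, and $\operatorname{Sol}(G,\Sigma_j(c))=\{r_j(c)\}$.

Finally, $\|r_j(c)-y^{j\bmod2}\|<\ell/3$. So (S3) holds with the open balls of radius $\ell/3$ about $y^0$ and $y^1$. □

We can now prove the second main result.

**Theorem 4.1** Let $n\ge3$ and let $G$ be a $C^1$ operator. The following are equivalent.

(a) $G$ is solvable.

(b) Algorithm 2 converges to a solution of (1) for every admissible pair.

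(c) $\operatorname{Sol}(G,K)$ is totally disconnected for every nonempty compact convex set $K\subset C\setminus Z$.

(d) $G$ satisfies (P).

If (P) fails, then every deterministic algorithm fails on a pair
$$f(x,y)=\langle\nabla\phi(x),y-x\rangle,\qquad T=\mathrm{Id},$$
with $\phi$ convex and $C^\infty$, even if each call also returns the value and all derivatives of $\phi$. The same is true for the pairs $f=0$, $T=P_C\circ(\mathrm{Id}-\nabla\phi)$ with $T$ nonexpansive.

*Proof* Under (P), the sets in (c) are singletons, so (d) implies (c). Theorem 3.3 shows that (c) implies (b), and (b) clearly implies (a).

Suppose that (P) fails for the points $x,y$. We show that $G$ has a switching family. If (8) holds somewhere in $\operatorname{int}C$, this is Lemma 4.3. Otherwise,
$$\langle G'(z)e,e\rangle\ge0\quad\text{whenever }G(z)\ne0\text{ and }e\perp G(z).\tag{9}$$
This holds for $z\in\operatorname{int}C$, and by continuity for all $z\in C$. We use it as in the first-order tests for pseudomonotonicity (Crouzeix & Ferland, 1996).

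Put $v=y-x$, $z_t=x+tv$ and $\varphi(t)=\langle G(z_t),v\rangle$. Then $\varphi(0)\ge0\ge\varphi(1)$. The operator $G$ does not vanish on $[x,y]$, because this segment misses $Z$. Apply (9) with
$$e=v-\varphi(t)\,G(z_t)/\|G(z_t)\|^2.$$
This gives a constant $\kappa$ such that
$$\varphi'(t)=\langle G'(z_t)v,v\rangle\ge-\kappa|\varphi(t)|\quad\text{on }[0,1].$$
By Gronwall's inequality, a positive value of $\varphi$ would force $\varphi(1)>0$, and a negative value would force $\varphi(0)<0$. Hence $\varphi\equiv0$, and Lemma 4.4 gives a switching family.

Now apply Lemma 4.2. For a convex $\phi$ with $\|D^2\phi\|\le1$, both pairs in the statement are admissible, and $P_C\circ(\mathrm{Id}-\nabla\phi)$ is nonexpansive. Both have $S=\operatorname{argmin}_C\phi$, and their oracle answers are determined by $\nabla\phi$. This proves the last assertions and shows that (a) implies (d). □

**Corollary 4.1** Let $n\ge3$. There is a nonempty open set in $\mathcal X$ in which the solvable operators are residual, but no $C^1$ operator is solvable.

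*Proof* Take $\bar x$ and $\delta>0$ such that the points $x=\bar x+\delta(e_2-e_1)$ and $y=\bar x+\delta(e_2+e_1)$ lie in $\operatorname{int}C$, where $e_1,e_2$ are orthonormal. Consider the operators with $\max_{z\in C}\|G(z)+z-\bar x\|<\delta$.

For each of them, $\langle G,e_2\rangle<0$ on $[x,y]$, so this segment misses $Z$. Also $\langle G(x),e_1\rangle>0>\langle G(y),e_1\rangle$, so (P) fails. Apply Theorems 3.2 and 4.1. □

The two remaining results show that the hypotheses of Theorem 4.1 are needed.

**Example 4.1** *Condition (P) is not necessary for Lipschitz operators.* Let $C=[-1,1]^n$ with $n\ge3$. Take a measurable set $E\subset[-1,1]$ such that both $E$ and its complement meet every subinterval in positive measure.

Let $\psi$ be a primitive of $2\cdot\mathbf 1_E-1$. It is Lipschitz and is monotone on no interval. In particular, it is not injective, so after adding a constant we have $\psi(s)=\psi(t)=0$ for some $s<t$. Put
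$$G(x)=(\psi(x_1),x_2,\dots,x_n).$$
If (4) holds on a continuum $K$, then
$$(\psi(x_1)-\psi(y_1))(x_1-y_1)\le-\sum_{i\ge2}(x_i-y_i)^2\quad\forall x,y\in K.$$
So $\psi$ is nonincreasing on the interval $\{x_1:x\in K\}$, which must therefore be a point. The same inequality then shows that $K$ is a point. By Theorem 3.1, Algorithm 1 converges for all admissible pairs.

However, the segment from $(s,\frac12,0,\dots,0)$ to $(t,\frac12,0,\dots,0)$ misses $Z$, since $G_2=\frac12$ on it. Condition (P) fails on this segment.

**Proposition 4.1** If $n\le2$, every continuous operator is solvable.

*Proof* Compute the cuts at a dense sequence $c^0,c^1,\dots$ in $C$. By Lemma 2.3, the sets $S_k=C\cap\bigcap_{l<k}H(c^l)$ decrease to $S$. The call at $c^l$ also reveals whether $c^l\in S$. Put $Q_k=\{c^l:l<k\}\cap S$.

If $\operatorname{conv}Q_k$ has interior points, output
$$x^k=\operatorname{first}\{x\in S_k:\langle G(x),y-x\rangle\ge0\ \ \forall y\in Q_k\}.$$
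Otherwise, if $S_k$ is a point, output that point. In the remaining case, let $N_k$ be the least positive integer with $\operatorname{diam}S_k\ge1/N_k$, and put
$$F_k=\{x\in S_k:\langle G(x),y-y'\rangle=0\text{ for some }y,y'\in S_k\text{ with }\|y-y'\|\ge1/N_k\}.$$
Output $\operatorname{first}(F_k)$ if this compact set is nonempty, and any point of $\operatorname{Sol}(G,S_k)$ if it is empty.

**Case 1.** $S$ has interior points. The first rule eventually applies, and $\bigcup_kQ_k$ is dense in $S$. The sets in that rule decrease to $\operatorname{Sol}(G,S)$, so Lemma 2.2 gives convergence.

**Case 2.** $S$ is a point. The outputs converge to it, because $x^k\in S_k$.

**Case 3.** $n=2$ and $S$ is a nondegenerate segment. The first rule never applies, and $N_k$ is eventually constant. From then on, $F_k$ decreases to $F=\{x\in S:G(x)\perp S\}\subset\operatorname{Sol}(G,S)$.

If $F\neq\emptyset$, Lemma 2.2 applies. If $F=\emptyset$, then $F_k$ is eventually empty, and $\operatorname{Sol}(G,S)$ is one endpoint of $S$. Every cluster point of points $x^k\in\operatorname{Sol}(G,S_k)$ lies in $\operatorname{Sol}(G,S)$, so the outputs converge to that endpoint. □

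Case 1 works in any dimension. The obstruction in Theorem 4.1 therefore comes from constraint sets without interior.

## 5. Application to simple bilevel optimization

Consider the problem
$$\min\{g(x):x\in\operatorname{argmin}_C\phi\},\tag{10}$$
where $\phi$ is convex and $C^1$ on $\Omega$, and $g$ need not be convex. Its stationary points are the solutions of (1) with $G=\nabla g$, $f(x,y)=\langle\nabla\phi(x),y-x\rangle$ and $T=\mathrm{Id}$. For $h=\frac12\|\cdot\|^2$, the subproblem in the cut reduces to $y(x)=P_C(x-\rho\nabla\phi(x))$. Theorems 3.2 and 4.1 take the following form.

**Theorem 5.1**

1. For all $g$ whose gradient lies in a dense $G_\delta$ subset of $\mathcal X_\nabla$, Algorithm 1 converges to a stationary point of (10) for every convex $C^1$ function $\phi$.
2. Let $n\ge3$ and let $g$ be $C^2$ near $C$. A deterministic first-order method that converges to a stationary point for every such $\phi$ exists if and only if $\nabla g$ satisfies (P). If (P) fails, no deterministic method has this property even for $C^\infty$ convex $\phi$, with derivatives of all orders available.

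For example, let $n\ge3$ and let $g$ be a quadratic whose Hessian has at least two negative eigenvalues. At an interior point where $\nabla g\ne0$, the hyperplane orthogonal to $\nabla g$ contains a direction of negative curvature. So (8) holds, and no convergent method exists.

On the other hand, $\nabla g$ is a uniform limit of gradients for which Algorithm 1 converges for every $\phi$.

## 6. Conclusion

On a compact convex body, the strong monotonicity in Dinh's theorem can be removed for a typical continuous upper operator, provided that the viscosity step is replaced by pivoting. For $C^1$ operators in dimension at least three, condition (P) marks exactly how far any deterministic algorithm can go. For operators that are only continuous or Lipschitz, Theorem 3.3 gives a sufficient condition and Lemma 4.2 gives an obstruction, but we do not have a full characterization. Randomized algorithms and unbounded sets $C$ are not treated here.
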